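# WHEN CAN DISTILLATION FROM EXACT SOFT LABELS EVADE EVERY CONTAMINATION DETECTOR?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Policy distillation can escape the contamination detectors that succeed against hard-label training. We ask whether a stronger detector must eventually succeed. We show that none need succeed when the soft labels are exact and the student family can reproduce them. Our result covers every student computed by a bounded-size analytic circuit, including softmax transformers with SwiGLU layers, with no bound on weights or input values. We construct a distillation algorithm that learns from polynomially many i.i.d. prompts and hides its entire corpus from an auditor who holds the weights and the teacher. A variant is differentially private. The algorithms are not computationally efficient. The proof treats soft labels as analytic equations and counts the branches of their solution sets by mod-2 homology. For polynomial logits in $d$ parameters, we determine the worst-case detection threshold up to logarithmic factors. With $N$ prompts and error $\alpha\gtrsim d/N$, benchmarks smaller than $\alpha N^2/d^2$ can be hidden, and larger ones are exposed by teacher–student agreement. In contrast, with hard or rounded labels on an infinite prompt set, even a one-parameter student cannot be accurate and hide its corpus, at any corpus size.

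## 1 INTRODUCTION

A contamination audit asks whether a benchmark was part of a model's training corpus. Anonymous (2026) found that conventional detectors work after supervised fine-tuning and are close to chance after policy distillation. They give conditions under which one fixed Lipschitz detector misses an idealized soft-label gradient flow. They then recover part of the signal by comparing the student with its teacher.

This leaves two explanations open. Distillation may leave a trace that present detectors overlook, in which case auditors need better statistics or more access. Alternatively, soft labels may allow a model to learn from a corpus without leaving a trace, in situations where hard labels do not. Deciding between them requires statements about all detectors and all training algorithms.

We prove that the second possibility occurs. A greedy hard label imposes inequalities on the student's parameters. Their solution set has a boundary whose position records individual examples. A soft label imposes equations. For an analytic student, a new equation either holds along a whole branch of the solution set or lowers that branch's dimension. The dimension can fall only $d$ times along a chain of branches, so an algorithm can afford to accept a fall only when many examples support it.

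Our results are as follows.

- **Exact soft labels can be learned without a trace (Theorem 1).** Consider an analytic student family with $d$ parameters and circuit size $s$, and a teacher that it can fit. Some algorithm has expected error $O(\alpha)$ and holds every detector's advantage on a $k$-prompt benchmark to $O(\Lambda\sqrt{k/\alpha}/N)$. Here $\Lambda=O(d^3s^2+d^2\log N)$ and $\alpha\ge\Lambda/N$. For polynomial logits of degree $\Delta$, we may take $\Lambda=O(d\log(\Delta N))$. These families are also properly learnable with differential privacy from polynomially many prompts.
- **The threshold for polynomial logits is sharp (Theorem 2).** On some such family, every algorithm with error $\alpha$ has an instance on which it is detected once $k$ exceeds $\alpha N^2/d^2$ by a logarithmic factor squared. The detector counts the benchmark records with nonzero teacher–student KL.
- **Finite-valued labels leave a trace (Proposition 3).** On a one-parameter family with infinitely many prompts, every accurate algorithm that uses hard or rounded labels admits a teacher-free detector with advantage close to $k/N$ on some instance.

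These results are information-theoretic. They concern exact real labels, and the upper bounds require that some student match the teacher exactly on most prompts. They do not say that gradient descent hides its corpus, and they do not cover a student that only approximates a larger teacher.

## 2 RELATED WORK

**Contamination auditing under distillation.** Anonymous (2026), Lu et al. (2026) and Guo et al. (2026) design audits for prompts used in distillation. Shihab et al. (2026) study information limits of benchmark contamination detection. We ask which traces are forced by accurate learning, whatever the algorithm.

**Private learning.** A binary class is privately learnable exactly when its Littlestone dimension is finite (Alon et al., 2019; Bun et al., 2020). This excludes thresholds on an infinite domain, and hence hard-label learning of a single neuron on such a domain. With infinitely many labels, finite Littlestone dimension is no longer sufficient (Moran et al., 2026), so that theory does not supply a soft-label learner. Without privacy, polynomial sample bounds for networks with exponential gates go back to Karpinski & Macintyre (1997).

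**Private solution of equations.** The closest work concerns linear equations. Kaplan et al. (2024) efficiently and privately satisfy all but $O(d^2\log(d/\delta)/\varepsilon)$ equations of a consistent system. Moran & Yan (2026) obtain nearly linear dependence on $d$ through private span selection, so the linear case of our privacy bound is essentially theirs. Linearizing degree-$\Delta$ equations needs $\binom{d+\Delta}{d}$ unknowns and need not return a student. Linearization does not apply to softmax attention. We know of no earlier polynomial bound for private exact fitting in either case.

**Techniques.** Our algorithm is an exponential mechanism (McSherry & Talwar, 2007) over a data-dependent candidate set, as in the choosing mechanism of Beimel et al. (2013). Privacy is known to yield indistinguishability of whole samples at polynomial cost (Bun et al., 2023; Kalavasis et al., 2023). We use a direct calculation to obtain the dependence on $k$ and $\alpha$. The mod-2 cycles of analytic sets are due to Borel & Haefliger (1961) and Sullivan (1971). Theorem 2 is a fingerprinting argument in the tradition of Dwork et al. (2015) and Steinke & Ullman (2017). Larsen et al. (2026) prove a related lower bound for replicable learning. Proposition 3 adapts the Ramsey argument of Alon et al. (2019).

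## 3 PRELIMINARIES

**Records and error.** Prompts come from a countable set, such as token strings or sequences of rational embedding vectors. A *record* $z$ consists of finitely many prefixes $u_1,\dots,u_m$ that extend one prompt, together with strictly positive next-token distributions $q_1,\dots,q_m$. The prefixes may be generated by the teacher or by any other fixed policy. A student $\theta\in\mathbb R^d$ *fits* $z$ if it belongs to

$$H_z=\{\theta:\ p_\theta(\cdot\mid u_j)=q_j\ \text{ for all } j\}. \tag{1}$$

Equivalently, the teacher–student KL on $z$ is zero. Let $\mathcal Z$ be the set of admissible records, with arbitrary labels. A teacher, a prompt distribution and a rollout policy determine a countably supported law $\mathcal P$ on $\mathcal Z$. Put

$$\operatorname{err}(\theta)=\Pr_{z\sim\mathcal P}[\theta\notin H_z].$$

We call $\mathcal P$ *realizable* if some student has error zero.

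Suppose each record contains all prefixes of a completion sampled from the teacher. A fitted completion has the same probability under both models. Thus $\operatorname{err}(\theta)$ bounds the mean total variation distance between their laws on whole completions.

**Algorithms and detectors.** An algorithm $A$ receives an unordered corpus of $N$ records and uses private random coins to output a student. Draw a benchmark $B\sim\mathcal P^k$, a background $R\sim\mathcal P^{N-k}$ and an unused benchmark $B'\sim\mathcal P^k$ independently. Let $\theta=A(R+B)$, where $+$ is multiset union. Define

$$\operatorname{Adv}_k=\sup_{\phi}\ \big(\mathbb E\,\phi(\theta,B,R)-\mathbb E\,\phi(\theta,B',R)\big). \tag{2}$$

The supremum is over all $[0,1]$-valued detectors. A detector may depend on $A$, $\mathcal P$, the teacher and any fixed initial checkpoint.

We call $A$ *$(\varepsilon,\delta)$-differentially private* if $\Pr[A(S)\in E]\le e^\varepsilon\Pr[A(S')\in E]+\delta$ for all events $E$ and all corpora $S,S'$ that differ in one record.

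**Student families.** An *analytic circuit* is a straight-line program on $\theta_1,\dots,\theta_d$ and arbitrary real constants. Its gates are $+$, $-$, $\times$, $\exp$, $\operatorname{erf}$, reciprocal, logarithm and square root. On all of $\mathbb R^d$, arguments of reciprocals must be nonzero, and arguments of logarithms and square roots must be positive.

A family is *analytic of size* $s\ge d$ if, for every $z\in\mathcal Z$, the function

$$F_z(\theta)=\sum_j\|p_\theta(\cdot\mid u_j)-q_j\|_2^2 \tag{3}$$

has an analytic circuit with at most $s$ gates. This includes dense transformers with softmax attention, SwiGLU or GELU layers, and normalization with a positive stabilizer. For them, $s$ is polynomial in the model size and the context length. Under LoRA, $\theta$ lists the adapter weights and the frozen weights are constants.

A family has *polynomial logits of degree* $\Delta\ge1$ if every logit at every prefix is a polynomial in $\theta$ of degree at most $\Delta$. In this case the length of a record need not be bounded.

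## 4 WHY EXACT SOFT LABELS CAN EVADE EVERY DETECTOR

Section 4.1 states the main theorem. Section 4.2 describes the algorithm, and Section 4.3 explains the geometric fact behind it.

### 4.1 Accurate Distillation without a Trace

Fix $N\ge3$. With $C$ a sufficiently large universal constant, put

$$\Lambda=\begin{cases}C\,(d^3s^2+d^2\log N)&\text{for an analytic family of size } s,\\ d\log(2\Delta N^2)&\text{for polynomial logits of degree }\Delta.\end{cases} \tag{4}$$

**Theorem 1 (Exact soft labels can evade every detector).** *For either kind of family, the following hold.*

*(i) For every $\alpha\in[\Lambda/N,1]$ there is an algorithm such that, for every $\mathcal P$ with $\inf_\theta\operatorname{err}(\theta)\le\alpha$ and every $k\le N$,*

$$\mathbb E\operatorname{err}(A(S))\le 11\alpha,\qquad \operatorname{Adv}_k\le\frac{7\Lambda}{N}\sqrt{\frac k\alpha}. \tag{5}$$

*(ii) For every $0<\varepsilon\le1$ and $0<\delta\le\varepsilon/2$ there is an $(\varepsilon,\delta)$-differentially private algorithm such that, for every realizable $\mathcal P$,*

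$$\mathbb E\operatorname{err}(A(S))\le\frac{7\,(\Lambda+d\log(1/\delta))}{\varepsilon N}. \tag{6}$$

*Here $S\sim\mathcal P^N$. Both algorithms return a real parameter vector and use the teacher only through $S$.*

The proof is in Appendices A.1–A.4. For realizable $\mathcal P$ and $N\ge\Lambda^2$, take $k=N$ and $\alpha=(\Lambda^2/N)^{1/3}$. Both the error and the advantage are then $O((\Lambda^2/N)^{1/3})$. As $N$ grows, no auditor can tell the complete training corpus from an independent one.

The corpus need not identify the teacher. The bound is uniform over prompt distributions, including those on which parts of the teacher are seen once or never. The hidden exposure also has little effect on scores. A benchmark score in $[0,1]$ is itself a detector, so its expected inflation is at most $\operatorname{Adv}_k$.

### 4.2 Paying for Each Lost Dimension

The algorithm chooses among *candidates*, which represent branches of solution sets. Each candidate $c$ has four attributes that do not depend on the corpus:

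- a level $\ell(c)\in\{0,\dots,d\}$, which will be its codimension;
- a multiplicity $\deg(c)\ge1$;
- a set of records that it *accepts*;
- a student $\theta_c$ that fits every accepted record.

Let $v_S(c)$ count the records of $S$ that $c$ does not accept.

A *splitting system with branching $b\ge1$* assigns a finite candidate set $\mathcal C(S)$ to each corpus of size at most $N+1$, subject to three conditions.

**(S1)** $\mathcal C(\emptyset)$ is a single candidate of level 0 and multiplicity 1, and $\mathcal C(S)\subseteq\mathcal C(S+z)$.

**(S2)** Each $c\in\mathcal C(S+z)\setminus\mathcal C(S)$ can be assigned a parent $c'\in\mathcal C(S)$ that does not accept $z$, with $\ell(c')<\ell(c)$ and $v_S(c')\le v_S(c)$. The multiplicities of the children of $c'$ sum to at most $b\deg(c')$.

**(S3)** For every $\theta$, some $c\in\mathcal C(S)$ accepts all records of $S$ that $\theta$ fits.

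Given $\lambda,\eta>0$, the algorithm draws $c\in\mathcal C(S)$ with probability proportional to

$$w_S(c)=\deg(c)\,(\eta/b)^{\ell(c)}\,e^{-\lambda v_S(c)} \tag{7}$$

and returns $\theta_c$.

A candidate that exists only because of one record would reveal that record. By (S2), all such candidates together have relative weight at most $\eta$. The penalty that achieves this is paid at most $d$ times, so it costs about $d\log(b/\eta)/\lambda$ unfitted records.

### 4.3 Counting Analytic Branches

It remains to construct splitting systems with small $\log b$. For polynomial logits, the candidates are complex irreducible varieties with a real point. Bézout's inequality gives $b=2\Delta$.

Exponential gates break this argument, since even $e^\theta=1$ has infinitely many complex solutions. Counting real connected components does not suffice either, because one component can contain many branches that future records distinguish.

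We use the fact that a real analytic set has no boundary modulo 2. Each distinguishable branch yields a mod-2 cycle, and we show that these cycles are linearly independent in homology. The number of branches is therefore at most a sum of Betti numbers. Khovanskii's theorem then gives $\log b=O(d^2s^2+d\log N)$.

## 5 WHEN DETECTION IS UNAVOIDABLE

We now show that neither the benchmark size in Theorem 1 nor the exactness of the labels is an artifact of the proof. Both lower bounds allow the algorithm $Q$ additional adaptive queries to the teacher, on prompts of its choice.

### 5.1 Teacher Agreement Detects Large Benchmarks

Let $m_\theta(B)$ count the records of $B$ with nonzero teacher–student KL. The *agreement detector* flags $B$ when

$$m_\theta(B)\le k\operatorname{err}(\theta)-\tau. \tag{8}$$

This is a benchmark-level version of the KL rule of Anonymous (2026), calibrated on the population. It needs only model outputs, and $\operatorname{err}(\theta)$ can be estimated from held-out prompts.

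**Theorem 2 (Detection above the threshold).** *There is a universal constant $C'$ with the following property. For every even $d\ge800$ and every integer $Q\ge0$, there is a family with $d$ parameters and polynomial logits of degree $4Q+1$ for which the following holds. Suppose an algorithm uses $N$ records and at most $Q$ further queries, and has expected error at most $\alpha\le1/100$ for every teacher in the family and every prompt distribution. If*

$$C'\,\frac{\alpha N^2\log^2(eN)}{d^2}\le k\le N, \tag{9}$$

*then, for some such teacher, some prompt distribution and some $\tau$, the agreement detector has advantage at least $0.8$.*

The proof is in Appendix A.5. Conversely, if $\alpha\ge11\Lambda/N$, Theorem 1 gives error $\alpha$ and advantage at most $0.1$ whenever $k$ is at most a small constant times $\alpha N^2/\Lambda^2$. The worst-case threshold for polynomial logits is therefore $\alpha N^2/d^2$, up to factors polynomial in $\log(\Delta N)$. At this resolution, access to the weights does not lower the threshold attained by teacher agreement.

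### 5.2 Hard and Rounded Labels Leave a Trace

Consider prompts $x\in\mathbb N$, two tokens, and the family

$$p_\theta(1\mid x)=1/(1+e^{\theta-x}). \tag{10}$$

It has $d=\Delta=1$, so Theorem 1 applies to its soft labels. Now suppose that each teacher response lies in a fixed finite set. It may be the most likely token, a sampled token or a rounded probability. We ask only for accuracy in total variation.

**Proposition 3 (Finite-valued labels expose a prompt).** *Suppose an algorithm receives $N$ prompts with such responses, makes at most $Q$ further queries, and returns a student of the form (10). Suppose its expected total variation error is at most $\alpha$ for every teacher of that form and every prompt distribution. For every $k\le N$ and $\xi>0$, there is an instance on which a teacher-free detector has false-positive rate at most $\xi$ and true-positive rate at least $(1-4\alpha)k/N-\xi$.*

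The proof is in Appendix A.6. Fix $\alpha<1/4$ and a contaminated fraction $k/N$. With soft labels the advantage can be made $O(\log N/\sqrt N)$. With hard labels its worst-case value stays bounded away from zero for every algorithm.

The same proof applies to the exact soft labels of a two-unit ReLU network. Theorem 1 therefore fails if ReLU gates are allowed.

The separation needs an unbounded problem. On a finite prompt set, the exponential mechanism over a finite net gives approximate private learning from either kind of label, at a cost that depends on the size of that set.

## 6 CONCLUSION

With exact soft labels that the student can reproduce, accurate distillation need not leave any detectable trace of a polynomially large corpus. This holds for analytic circuits of bounded size and for auditors with complete model access. Hard labels admit no such guarantee, even for one logistic unit. For polynomial logits, the worst-case limit on hiding is a benchmark of about $\alpha N^2/d^2$ prompts, and teacher agreement attains that limit. We have not determined the optimal $\Lambda$ for transformers, or whether efficient training can achieve these guarantees.

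## Ethics Statement

The algorithms conceal corpus membership. This protects private prompts and also limits audits of unauthorized use. They do not conceal substantial benchmark inflation.

## Reproducibility Statement

The paper has no experiments. Appendix A contains the proofs and states the geometric results that they use.

## A COMPLETE PROOFS

We first derive Theorem 1 from a splitting system. We then construct the two systems and prove the lower bounds.

### A.1 From a Splitting System to Theorem 1

Assume a splitting system with branching $b$, where $\Lambda=d\log(bN^2)$. Fix $0<\lambda\le1$ and $0<\eta\le\lambda/3$, so that $\eta\le1-e^{-\lambda/2}$. Extend $w_S$ by zero outside $\mathcal C(S)$. Write $Z_S=\sum_cw_S(c)$ and $\mu_S=w_S/Z_S$.

**Step 1: add one record.** Let $r=r(S,z)$ be the $\mu_S$-probability that the candidate does not accept $z$. Adding $z$ multiplies the weights of these candidates by $e^{-\lambda}$ and leaves the other old weights unchanged.

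By (S2), the children of a parent $c'$ have total weight at most

$$b\deg(c')\,(\eta/b)^{\ell(c')+1}e^{-\lambda v_S(c')}=\eta\,w_S(c').$$

Parents do not accept $z$. Hence the new candidates have total weight $tZ_S$ for some $0\le t\le\eta r$, and

$$\frac{Z_{S+z}}{Z_S}=1-(1-e^{-\lambda})r+t\in[e^{-\lambda},1]. \tag{11}$$

It follows that

$$e^{-\lambda}\le\frac{\mu_{S+z}(c)}{\mu_S(c)}\le e^{\lambda}\quad(c\in\mathcal C(S)),\qquad \mu_{S+z}\big(\mathcal C(S+z)\setminus\mathcal C(S)\big)\le e^\lambda\eta. \tag{12}$$

Now regard $u=\sqrt{w_S/Z_S}$ and $u'=\sqrt{w_{S+z}/Z_S}$ as vectors in $\ell^2$. Then

$$\|u-u'\|^2=(1-e^{-\lambda/2})^2r+t\le(\lambda^2/4+\eta)\,r.$$

Since $\|u\|=1$, normalizing $u'$ moves it by at most $\|u-u'\|$. Therefore

$$\big\|\sqrt{\mu_S}-\sqrt{\mu_{S+z}}\big\|^2\le(\lambda^2+4\eta)\,r(S,z). \tag{13}$$

**Step 2: bound the training error.** The upper bound in (11) needs only $\eta\le1-e^{-\lambda}$. It therefore also holds with $\lambda/2$ in place of $\lambda$. Starting from $Z_\emptyset=1$ and adding records one at a time gives

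$$\sum_cw_S(c)\,e^{\lambda v_S(c)/2}\le1.$$

Let $o(S)$ be the least number of records of $S$ that any student fails to fit. By (S3), $Z_S\ge(\eta/b)^de^{-\lambda o(S)}$. Dividing by $Z_S$ and applying Jensen's inequality yields

$$\mathbb E_{c\sim\mu_S}v_S(c)\le2\,o(S)+\frac{2d}{\lambda}\log\frac b\eta. \tag{14}$$

**Step 3: bound the population error.** For $n\le N$, let $r_n=\mathbb E\,r(S,z)$ with $S\sim\mathcal P^n$ and an independent $z\sim\mathcal P$. Put $\alpha_*=\inf_\theta\operatorname{err}(\theta)$.

By (12), a draw from $\mu_{S+z}$ fails to accept $z$ with probability at least $e^{-\lambda}r(S,z)$. By exchangeability, the expectation of this probability is $\mathbb E\,v_{S+z}(c)/(n+1)$. Also $\mathbb E\,o(S+z)\le(n+1)\alpha_*$. Thus (14) gives

$$r_n\le e^\lambda\left(2\alpha_*+\frac{2d\log(b/\eta)}{\lambda(n+1)}\right). \tag{15}$$

The student $\theta_c$ fits every record that $c$ accepts, so the expected error of the algorithm is at most $r_N$.

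**Step 4: prove part (i).** Take $\eta=N^{-2}$ and $\lambda=\Lambda/(\alpha N)$. Then $2/N\le\lambda\le1$, so $\eta\le\lambda/3$ and $4\eta\le\lambda^2$. Equation (15) gives $r_{N-1},r_N\le4e\alpha\le11\alpha$.

Fix $R$, write $B=z_1+\dots+z_k$, and let $U(B)=\sqrt{\mu_{R+B}}$. We use the Efron–Stein inequality in the form $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$, where $f_i$ is any function that does not depend on $z_i$. Apply it to each coordinate of $U$, sum, and average over $R$. By (13),

$$\mathbb E\|U(B)-U(B')\|^2\le2\sum_{i=1}^k\mathbb E\|U(B)-U(B-z_i)\|^2\le4k\lambda^2r_{N-1}\le44k\lambda^2\alpha.$$

Exchanging the names of $B$ and $B'$ in the second term of (2) shows that $\operatorname{Adv}_k\le\mathbb E\operatorname{TV}(\mu_{R+B},\mu_{R+B'})$. Cauchy–Schwarz gives $\operatorname{TV}(\mu,\mu')\le\|\sqrt\mu-\sqrt{\mu'}\|$. Hence $\operatorname{Adv}_k\le7\lambda\sqrt{k\alpha}$, which is (5).

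**Step 5: prove part (ii).** Take $\lambda=\varepsilon/2$ and $\eta=\delta/3$. For any event $E$, (12) gives

$$\mu_{S+z}(E)\le e^\lambda\mu_S(E)+e^\lambda\eta\le e^{\varepsilon}\mu_{S+z'}(E)+\delta.$$

With $\alpha_*=0$, (15) bounds the error by $7d\log(3b/\delta)/(\varepsilon N)$. Since $3\le N^2$, this proves (6). ∎

### A.2 A Splitting System for Polynomial Logits

We use Bézout's inequality (Heintz, 1983). Let $W\subseteq\mathbb C^d$ be an irreducible variety, and let $F$ be a polynomial that does not vanish identically on $W$. Then the degrees of the irreducible components of $W\cap\{F=0\}$ sum to at most $\deg F\cdot\deg W$.

**Step 1: define the candidates.** Write $f_{j,v}(\theta)$ for the logit of token $v$ at prefix $u_j$. Then $H_z$ is the real zero set of

$$\sum_{j,v}\big(f_{j,v}(\theta)-f_{j,1}(\theta)-\log(q_{j,v}/q_{j,1})\big)^2.$$

This polynomial has degree at most $2\Delta$. Let $X_z$ be its complex zero set, and put $X_I=\bigcap_{z\in I}X_z$, with $X_\emptyset=\mathbb C^d$.

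A candidate is an irreducible variety $W\subseteq\mathbb C^d$ that contains a real point. Its level is its codimension and its multiplicity is its degree. It accepts $z$ if $W\subseteq X_z$. Its student is its lexicographically first real point of least norm.

Let $\mathcal C(S)$ consist of the candidates that are components of $X_I$ for some $I\subseteq S$. Condition (S1) is immediate. For (S3), let $I$ be the records that $\theta$ fits and take a component of $X_I$ through $\theta$.

**Step 2: verify (S2).** Let $W\in\mathcal C(S+z)\setminus\mathcal C(S)$ be a component of $X_I$. Necessarily $z\in I$. Let $J$ consist of the records of $S$ that $W$ accepts. Since $W\subseteq X_J\cap X_z\subseteq X_I$, the variety $W$ is a component of $X_J\cap X_z$.

Choose as its parent a component $W'$ of $X_J$ that contains $W$. It has a real point, so $W'\in\mathcal C(S)$ and $W'\ne W$. Thus $\dim W'>\dim W$, and maximality of $W$ gives $W'\not\subseteq X_z$. The parent accepts $J$, so $v_S(W')\le v_S(W)$.

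Every child of $W'$ is a component of $W'\cap X_z$. Bézout's inequality gives (S2) with $b=2\Delta$. ∎

### A.3 A Splitting System for Analytic Families

We use two results on real analytic sets.

*Triangulation (Łojasiewicz, 1964).* Given finitely many semianalytic subsets of $\mathbb R^d$, there is a locally finite triangulation of $\mathbb R^d$ in which each of them is a union of open simplices, and each open simplex is an analytic submanifold.

*Parity (Sullivan, 1971).* The link of every point of a real analytic set has even Euler characteristic.

Put $V_I=\bigcap_{z\in I}H_z$, with $V_\emptyset=\mathbb R^d$. For a closed ball $D$ centered at the origin and a closed analytic set $X$, define

$$h_j(X)=\dim H_j(X\cap D,\,X\cap\partial D;\,\mathbb F_2),\qquad h(X)=\sum_jh_j(X).$$

Appendix A.4 proves that, for every such $D$ and all $|I|\le N+1$,

$$h(V_I)\le b_0:=(N+2)^{d+1}\,2^{O(d^2s^2)}. \tag{16}$$

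**Step 1: define the candidates.** A *patch* of $V_I$ is a nonempty connected analytic submanifold $G\subseteq V_I$ that is open in $V_I$. Its *type* is

$$T(G)=\{z\in\mathcal Z: G\subseteq H_z\}.$$

The type refers to all admissible records, including those outside the corpus.

The patch $G$ defines the candidate $(T(G),\dim G)$. This candidate has level $d-\dim G$ and multiplicity 1, and it accepts the records of $T(G)$. Its student is the lexicographically first point of least norm in the nonempty closed set $\bigcap_{z\in T(G)}H_z$. Let $\mathcal C(S)$ consist of the candidates defined by patches of the sets $V_I$, $I\subseteq S$.

An analytic function that vanishes on a nonempty open subset of $G$ vanishes on all of $G$. Hence every such subset has type $T(G)$. In particular, two patches of the same set that intersect define the same candidate.

In a triangulation as above, the maximal open simplices of $V_I$ are patches, and their union is dense in $V_I$. So every nonempty $V_I$ has a patch, which gives (S3). All patches of $\mathbb R^d$ define one candidate, which gives (S1).

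**Step 2: construct mod-2 cycles.** Let $Y$ be a closed analytic set, triangulated compatibly with $D$ and $\partial D$. Let $\omega_j(Y)$ be the sum of all $j$-simplices in the barycentric subdivision of $Y\cap D$. This is Sullivan's Stiefel–Whitney chain. We check that it is a mod-2 cycle relative to $\partial D$.

For $j=0$ there is nothing to prove. For $j\ge1$, a $(j-1)$-simplex of the subdivision that is not contained in $\partial D$ is a flag $\sigma_0<\dots<\sigma_{j-1}$ whose last open simplex lies in the interior of $D$. Its coefficient in $\partial\omega_j(Y)$ is the number of ways to insert one more simplex into the flag.

Below $\sigma_0$, or between two consecutive members, the number of choices has the form $2^n-2$ with $n\ge1$. This is even.

Above $\sigma_{j-1}$, the choices correspond to the simplices of its link $L$ in $Y$. Their number is congruent to $\chi(L)$ modulo 2. The link of an interior point of $\sigma_{j-1}$ is the join $\partial\sigma_{j-1}*L$, whose Euler characteristic is

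$$\chi(\partial\sigma_{j-1})+\chi(L)-\chi(\partial\sigma_{j-1})\chi(L).$$

Since $\chi(\partial\sigma_{j-1})\in\{0,2\}$, the parity theorem shows that $\chi(L)$ is even. The coefficient therefore vanishes.

**Step 3: count the candidates of one set.** Let $V=V_I$. Suppose $G_1,\dots,G_K$ are $j$-dimensional patches of $V$ with distinct types. Let $D$ be any ball as above whose interior meets all of them. We show that $K\le h_j(V)$.

For every ordered pair with $T(G_a)\not\subseteq T(G_i)$, choose $z_{ai}\in T(G_a)\setminus T(G_i)$. Let $Y_a$ be the intersection of $V$ with the finitely many sets $H_{z_{ai}}$ chosen for $a$. Triangulate compatibly with $V$, all $Y_a$, $D$ and $\partial D$.

For each $i$, choose a maximal open simplex $\sigma_i$ of $V$ that meets $G_i\cap\operatorname{int}D$. It lies in $\operatorname{int}D$. By Step 1 it has dimension $j$ and type $T(G_i)$. Consequently,

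$$\sigma_i\subseteq Y_a\iff T(G_a)\subseteq T(G_i). \tag{17}$$

Choose a $j$-simplex $\rho_i$ of the barycentric subdivision of $\sigma_i$. Since $\sigma_i$ is maximal, $\rho_i$ is not a face of any $(j+1)$-simplex in the subdivision of $V\cap D$. Reading the coefficient of $\rho_i$ therefore defines a linear functional on $H_j(V\cap D,V\cap\partial D;\mathbb F_2)$.

By (17), this functional takes the value $\mathbf 1\{T(G_a)\subseteq T(G_i)\}$ on the class of $\omega_j(Y_a)$. Order the types by a linear extension of inclusion. The resulting $K\times K$ matrix is triangular with ones on the diagonal. The $K$ classes are thus independent, so $K\le h_j(V)$.

Given any finite set of candidates defined by patches of $V$, use one ball for all of them and sum over $j$. By (16), the patches of $V_I$ define at most $b_0$ candidates. In particular, every $\mathcal C(S)$ is finite.

**Step 4: verify (S2).** Let $c\in\mathcal C(S+z)\setminus\mathcal C(S)$ be defined by a patch $G$ of $V_I$. Necessarily $z\in I$. Let $J$ consist of the records of $S$ that $c$ accepts. Since $G\subseteq V_J\cap H_z\subseteq V_I$, the set $G$ is a patch of $V_J\cap H_z$.

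Triangulate compatibly with $V_J$ and $H_z$. The patch $G$ meets a maximal open simplex $\sigma$ of $V_J\cap H_z$, so $\sigma$ also defines $c$. If $\sigma$ were maximal in $V_J$, then $c$ would belong to $\mathcal C(S)$. Hence $\sigma$ is a proper face of a maximal simplex $\sigma'$ of $V_J$. Take the candidate $c'$ of $\sigma'$ as the parent.

Then $c'\in\mathcal C(S)$ and $\ell(c')<\ell(c)$. Maximality of $\sigma$ in $V_J\cap H_z$ shows that $c'$ does not accept $z$.

Each $H_y$ is closed and $\sigma$ lies in the closure of $\sigma'$, so $T(\sigma')\subseteq T(\sigma)$. Since also $\sigma'\subseteq V_J$, the records of $S$ that $c'$ accepts are exactly $J$. Thus $v_S(c')=v_S(c)$, and the parent determines $J$. All children of $c'$ therefore come from patches of the single set $V_J\cap H_z$. By Step 3 there are at most $b_0$ of them.

This proves (S2) for every $b\ge b_0$. Since $d\log(b_0N^2)=O(d^3s^2+d^2\log N)$, we may choose $b$ so that $d\log(bN^2)$ equals the value in (4). ∎

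### A.4 The Betti Number Bound

We prove (16) by the Morse-theoretic method of Milnor (1964) and a standard Mayer–Vietoris estimate.

Analytic functions $g_1,\dots,g_r$ on $\mathbb R^d$ form a *Pfaffian chain of degree* $a$ if each partial derivative of $g_i$ is a polynomial of degree at most $a$ in $\theta,g_1,\dots,g_i$.

*Khovanskii's bound (Khovanskii, 1991; see also Gabrielov & Vorobjov, 2004).* A system of $d$ equations, each polynomial of degree at most $a'$ in $\theta,g_1,\dots,g_r$, has at most $2^{r(r-1)/2}(a')^d\big(d(a+a')+1\big)^r$ nondegenerate solutions in $\mathbb R^d$.

**Step 1: count critical points.** Take an analytic circuit of size $n\ge d$. Insert a gate for $1/u$ before each $\log u$ or $\sqrt u$. Insert gates for $e^{-u^2}$ before each $\operatorname{erf}u$.

By the chain rule, the gate values then form a Pfaffian chain of length $O(n)$. Each gate raises the degree of the derivative formulas by at most a constant, so the chain has degree $O(n)$. Khovanskii's bound shows that the output has at most $2^{O(n^2)}$ nondegenerate critical points.

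**Step 2: bound one zero set.** Let $F\ge0$ have an analytic circuit of size $n\ge d$. Put $X=\{F=0\}$, and let $D$ have radius $\varrho$. If $X\cap D$ is nonempty, it is a compact polyhedron and hence a retract of an open neighborhood $U$.

For $\varrho'>\varrho$, $\kappa>0$ and $\|y\|<\varrho'-\varrho$, put

$$\psi(\theta)=F(\theta)+\kappa\big(\|\theta-y\|^2-\varrho'^2\big),\qquad K=\{\psi\le0\}.$$

Then

$$X\cap D\subseteq K\subseteq\{\|\theta\|\le2\varrho'-\varrho,\ F\le\kappa\varrho'^2\}.$$

By compactness, $K\subseteq U$ when $\varrho'-\varrho$ and $\kappa$ are small. So $X\cap D$ is a retract of $K$.

By Sard's theorem, $\psi$ is a Morse function for almost every $y$. It is proper and bounded below, and Step 1 bounds its critical points by $2^{O(n^2)}$. A small change of $\varrho'$ makes zero a regular value. Morse theory then bounds the sum of the mod-2 Betti numbers of $K$, and hence of $X\cap D$, by $2^{O(n^2)}$.

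Applying the same argument to $F+(\|\theta\|^2-\varrho^2)^2$ bounds the Betti numbers of $X\cap\partial D$. The long exact sequence of the pair gives $h(X)\le2^{O(n^2)}$, uniformly in $D$.

**Step 3: pass to intersections.** The relative Mayer–Vietoris sequence gives

$$h_j(X\cap Y)\le h_j(X)+h_j(Y)+h_{j+1}(X\cup Y).$$

Use the identity $\big(\bigcap_iX_i\big)\cup Y=\bigcap_i(X_i\cup Y)$ and induct on the number of sets. For nonempty $I$, this yields

$$h_j(V_I)\le\sum_{\emptyset\ne J\subseteq I}h_{j+|J|-1}\Big(\bigcup_{z\in J}H_z\Big).$$

Homology vanishes above dimension $d$, so only sets with $|J|\le d+1$ contribute. There are at most $(N+2)^{d+1}$ of them. Each corresponding union is the zero set of $\prod_{z\in J}F_z\ge0$, which has a circuit of size $O(ds)$. Summing over $j$ and applying Step 2 proves (16). The remaining case is $h(V_\emptyset)=1$.

This completes the proof of Theorem 1. ∎

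### A.5 Detection above the Threshold

We prove Theorem 2 by averaging over a random instance.

**Step 1: construct the instance.** Put $h=d/2$ and $\Delta=4Q+1$. Let $L_1,\dots,L_\Delta$ be the Lagrange polynomials for the nodes $1,\dots,\Delta$. There are two tokens, and each record has one prefix.

The prompts are $x_0$, with logit zero, and $x_{j,t}$ for $j\le h$ and $t\le\Delta$, with logit $\theta_jL_t(\theta_{h+j})$. These logits have degree at most $\Delta$. Call the prompts with first index $j$ *block $j$*.

Independently for each $j$, draw $\theta^*_j$ uniformly from $[0,1]$ and $\theta^*_{h+j}=t_j$ uniformly from $\{1,\dots,\Delta\}$. The teacher's logit is $\theta_j^*$ at $x_{j,t_j}$ and zero elsewhere in block $j$.

Put $\gamma=100\alpha$ and $a=1/(200\log(eN))$. Independently draw $\pi\sim\operatorname{Dirichlet}(a,\dots,a)$ on $h$ coordinates. Give $x_{j,t_j}$ probability $\gamma\pi_j$, and give $x_0$ probability $1-\gamma$.

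Let $n_j$ count the corpus records in block $j$, and let $n=\sum_jn_j$. Let $M$ be the set of $j$ for which the student fails to fit the teacher at $x_{j,t_j}$. Write $n_M=\sum_{j\in M}n_j$ and $\pi_M=\sum_{j\in M}\pi_j$. Then $\operatorname{err}(\theta)=\gamma\pi_M$.

**Step 2: show that many blocks are not fitted.** After $i$ draws other than $x_0$, the next such draw enters a new block with probability at most $ah/(ah+i)$. The expected number of blocks in the corpus is therefore at most $1+ah\log(eN)=1+h/200$.

Consider a block absent from the corpus whose $t_j$ has not been found. While it has received fewer than $\Delta/2$ queries, a further query finds $t_j$ with conditional probability at most $2/\Delta$. At most $2Q/\Delta$ blocks receive $\Delta/2$ queries or more. The expected number of blocks found by queries is thus at most $4Q/\Delta<1$.

In every remaining block, $\theta_j^*$ is still uniform given the algorithm's view and $t_j$, so $j\in M$ almost surely. Since $2+h/200\le h/100$, Markov's inequality gives $\Pr[|M|<h/2]\le0.02$.

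**Step 3: obtain a training–population gap.** Condition on the corpus, the teacher and the algorithm's coins. This fixes $M$, and $\pi$ is then Dirichlet with parameters $a+n_j$. Thus $\pi_M$ has conditional mean

$$u=\frac{a|M|+n_M}{ah+n}$$

and conditional variance at most $1/(4(n+1))$.

Accuracy gives $\mathbb Eu\le\alpha/\gamma=0.01$, so $\Pr[u>1/4]\le0.04$. With probability at least $0.94$, we therefore have

$$un-n_M=a|M|-uah\ge ah/4. \tag{18}$$

Moreover, $n$ is binomial with mean $N\gamma$, so

$$\mathbb E\,|N\operatorname{err}(\theta)-un|\le\mathbb E|N\gamma-n|+\mathbb E\big[n\,|\pi_M-u|\big]\le\tfrac32\sqrt{N\gamma}. \tag{19}$$

**Step 4: apply the detector.** The algorithm sees an unordered corpus. Given the corpus and the student, $B$ is therefore a uniform $k$-subset of the corpus. So $m_\theta(B)$ is hypergeometric, with mean $kn_M/N$ and variance at most $kn/N$. Together with (19) and $k\le N$, this gives

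$$m_\theta(B)=k\operatorname{err}(\theta)-\frac kN(un-n_M)+\zeta,\qquad \mathbb E|\zeta|\le\tfrac52\sqrt{k\gamma}.$$

For the unused benchmark, $\mathbb E|m_\theta(B')-k\operatorname{err}(\theta)|\le\sqrt{k\gamma}$.

Take $\tau=kah/(8N)$. For a sufficiently large $C'$, condition (9) implies $\tau\ge25\sqrt{k\gamma}$. By (18) and Markov's inequality, the detector flags $B$ with probability at least $0.94-0.10$. It flags $B'$ with probability at most $0.04$. Its average advantage is at least $0.8$, so some instance attains this value. ∎

### A.6 Finite-Valued Labels

We prove Proposition 3. Let $L$ be the number of possible responses. We choose a small $\zeta>0$ and a large integer $M$ at the end.

**Step 1: find a homogeneous set.** Let $X\subset\mathbb N$ consist of $N$ distinct prompts, and let $t,y\in\mathbb N\setminus X$ be distinct. Write $g(X,t,y)$ for the probability that the algorithm returns $\theta\le y$ on prompts $X$ with teacher parameter $t$.

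Color each $(N+2)$-subset of $\mathbb N$ by a table. Its entries are the values of $g$ for all choices of the ranks of $t$ and $y$, rounded down to multiples of $\zeta$. There are finitely many colors. By Ramsey's theorem, there is a set $\{a_1<\dots<a_{3M}\}$ all of whose $(N+2)$-subsets have the same color.

Let the prompt distribution be uniform on the first $M$ and the last $M$ elements. Draw $t$ uniformly from the middle $M$ elements. The training prompts $X$ are distinct except with probability at most $N^2/M$.

**Step 2: locate the student's boundary.** If $a_i<\theta\le a_{i+1}$, call $a_i$ and $a_{i+1}$ the *neighbors* of $\theta$. We bound three events.

First, $\theta$ may have no neighbors. The student then gives token 1 probability at least $1/2$ on the whole first block, or at most $1/2$ on the whole last block. The teacher's mean probability of token 1 is at most $1/M$ on the first block and at least $1-1/M$ on the last. The mean total variation error is thus at least $1/4-1/(2M)$. This event has probability at most $4\alpha+o(1)$ as $M\to\infty$.

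Second, both neighbors may lie outside $X\cup\{t\}$. Removing $X\cup\{t\}$ splits the homogeneous set into at most $N+2$ runs of consecutive elements. When the prompts are distinct, $g(X,t,\cdot)$ varies by less than $\zeta$ within each run. Conditionally on $X$ and $t$, this event therefore has probability at most $(N+2)\zeta$.

Third, $t$ may be a neighbor. Given $X$ and the algorithm's coins, there are at most $L^{N+Q}$ possible outputs, and $t$ is still uniform. This event has probability at most $2L^{N+Q}/M$.

For small $\zeta$ and large $M$, some neighbor of $\theta$ is therefore a training prompt with probability at least $1-4\alpha-\xi$. Fix a teacher $t$ for which this holds.

**Step 3: apply the detector.** Flag the benchmark if it contains the largest support point below $\theta$ or the smallest support point at or above $\theta$. This rule does not use the teacher.

A neighbor that is a training prompt is one of these two points, and it belongs to $B$ with probability at least $k/N$. The true-positive rate is thus at least $(1-4\alpha)k/N-\xi$. An independent benchmark contains one of the two points with probability at most $k/M$, which is at most $\xi$ for large $M$. ∎

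**ReLU students.** Replace the logit $x-\theta$ by $\operatorname{ReLU}(x-\theta)-\operatorname{ReLU}(x-\theta-1)-\tfrac12$. For integer prompts and integer teachers, the exact soft labels take only two values. A student with no neighbors has mean total variation error at least $\tfrac12\tanh(1/4)-o(1)$, which exceeds $1/9$ for large $M$. The proof above therefore applies to exact soft labels, with $1-9\alpha$ in place of $1-4\alpha$.
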